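\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Rd}{R_{\mathrm{det}}}
\newcommand{\Rr}{R_{\mathrm{rand}}}

\begin{document}

\title{The Virtual Cache Is Asymptotically Optimal for Weighted Distributed File-Bundle Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In distributed file-bundle caching, a query asks for up to $l$ pages and is a hit only if one of $m$ caches of size $k$ holds all of them. Qin and Etesami obtained competitive algorithms by spreading one larger \emph{virtual} cache over the $m$ caches. They asked for lower bounds and for an extension to weighted pages. We study the weighted problem in which only requested pages may be fetched and an update costs the largest weight fetched by any cache. We show that for fixed $m$ and $l$, large caches and worst-case weights, the virtual cache is optimal, including the leading constant. Specifically, suppose that the size of the largest virtual cache, divided by the size of the single offline cache, tends to a finite $\rho>1$. Then the best deterministic competitive ratio tends to $1+\frac{l}{\rho-1}$, and the best randomized ratio against an oblivious adversary tends to $1+l(\rho\ln\frac{\rho}{\rho-1}-1)$. For $l+1$ caches of the same size as the offline cache, these limits are $l^2+1$ and $(l+1)\ln(l+1)-l+1$. With large caches of that common size, a ratio of $O(l)$ requires exponentially many caches in $l$. We also show that for one cache of size $k$ against another, weights raise the deterministic ratio from at most $k$ to $lk-O(l^2)$. Our upper bounds hold for all weights. Our lower bounds use widely spread weights and do not apply to unit weights.
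\end{abstract}

\maketitle

\section{Introduction}
A task in a data grid often needs several files at once and cannot start while any of them is missing \cite{ORR}. File-bundle caching models this situation: each query is a set of up to $l$ pages, and it is a hit only when the whole set is cached. If there are $m$ sites, each with a cache of size $k$, then the whole set must be present at one site. Splitting the pages among the sites is then of little use, and it is not clear how much the additional caches are worth.

Qin and Etesami \cite{QE} gave one way to use them. They run a single-cache algorithm on a virtual cache with $k^*>k$ slots. Each real cache mirrors $k$ of the slots, chosen so that any $l$ slots are mirrored together somewhere. With $l+1$ caches, against one offline cache of size $k$, they obtain a deterministic ratio of $l^2+l$ and a randomized ratio of about $2l\ln l$. They note that much better ratios would take prohibitively many caches with this method, and suggest that the difficulty may be inherent. Their paper closes with two questions. One is to find tight lower bounds for the distributed problem. The other is to treat weighted pages, with a miss charged by the $\ell_\infty$-norm of the change to the cache.

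There is reason to suspect that a virtual cache is wasteful. It fixes the replication pattern in advance, whereas a general algorithm can give more copies to the pages it expects to need. Such an algorithm can also add copies of $l$ different pages for the price of one update. In this paper we show that, for worst-case weights and large caches, this freedom gains nothing. We determine the limiting deterministic and randomized ratios exactly, and find that the number of caches affects them only through $k^*$.

\subsection{Related Work}
For single-page requests, with online cache size $k$ and offline cache size $h$, the deterministic ratio is $\frac{k}{k-h+1}$ \cite{ST}. The same holds with weights \cite{Y94}; see \cite{CKPV} for $h=k$. Randomized paging was introduced in \cite{FKL}, and Young \cite{Y91} determined its $(h,k)$ ratio to within a factor of about two. Bansal, Buchbinder and Naor \cite{BBN} obtained the ratio $O(\log\frac{k}{k-h+1})$ with weights, by rounding a fractional algorithm at a constant-factor loss. Our deterministic algorithm and its potential function are adapted from Young's work \cite{Y94,Y02}. Our randomized algorithm uses the exponential eviction rule of \cite{BBN}, which is also familiar from rent-or-buy problems \cite{KMMO}. To reach the exact constant, we use spare capacity to round it with vanishing loss.

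The closest work is \cite{QE}, which treats unit weights. Besides the distributed algorithms above, it shows that LRU is $k$-competitive on one cache, and bounds the randomized single-cache $(h,k)$ ratio from both sides. In its randomized lower bound, the offline algorithm receives pages $l$ at a time while the online algorithm misses them one at a time. We use this device throughout. A similar effect underlies the lower bounds for block-aware caching \cite{BGM,CLNT}. These arguments concern one online cache. Our main task is to force such one-at-a-time payments on an algorithm with many caches.

We do so with widely separated weights, a tool known from the weighted server problem \cite{FR}. Other paging models with several caches or restricted slots \cite{VM,CHL} do not require a set of pages to lie in one cache. We know of no published bounds for the weighted problem studied here.

\subsection{Contributions and Organization}
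Section \ref{sec:model} defines the problem. Only requested pages may be fetched, an update costs the largest weight fetched by any cache, and ratios are worst-case over the weights. In Section \ref{sec:det} we analyze a deterministic single-cache algorithm. We also show that for $h=k$ the optimal deterministic ratio lies between $1+l(k-1)-\binom l2$ and $1+l(k-1)$. In Section \ref{sec:rand} we give a randomized single-cache algorithm.

Section \ref{sec:dist} contains our main contribution, two lower bounds for arbitrary distributed algorithms. Fix $m$ and $l$, and let the caches grow with $k^*/h\to\rho\in(1,\infty)$, where $k^*$ is the largest possible virtual size. We show that
\begin{enumerate}
\item the optimal deterministic ratio tends to $1+\frac{l}{\rho-1}$;
\item the optimal randomized ratio against an oblivious adversary tends to $1+l(\rho\ln\frac{\rho}{\rho-1}-1)$.
\end{enumerate}
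Virtual caches attain both limits. For $m=l+1$ and $h=k$, the limits are $l^2+1$ and $(l+1)\ln(l+1)-l+1$. Thus the deterministic guarantee of \cite{QE} can be lowered by $l-1$, and for large $l$ the randomized one can be roughly halved. For large caches, no further improvement is valid for all weights. Section \ref{sec:conclusion} concludes, and Appendix I holds three auxiliary lemmas.

\section{Problem Formulation}\label{sec:model}

\subsection{Weighted distributed file-bundle caching problem}
There is a finite set of unit-size pages, and page $p$ has weight $w_p>0$. A query is a nonempty set of at most $l$ pages. (In \cite{QE}, shorter queries are written by repeating pages.) The online algorithm has $m$ caches $C^1,\dots,C^m$, each of capacity $k\ge l$ and initially empty.

When query $Q_t$ arrives, each cache may fetch pages of $Q_t$ and evict any pages. Afterwards some cache must contain $Q_t$. The cost of the update is
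\[
\max\{w_p:\ p\text{ is fetched by at least one cache at time }t\},
\]
and it is zero if nothing is fetched. One may think of all fetches as running in parallel, with $w_p$ the time needed for page $p$. The query is a \emph{miss} if no cache contains it on arrival. Our algorithms change their caches only at misses, so with unit weights their cost is the number of misses, as in \cite{QE}. Our lower bounds also allow updates at hits.

The benchmark $\OPT$ is the best offline algorithm with one cache of capacity $h\ge l$, under the same rules. It gains nothing by evicting early, since postponing an eviction until the space is needed never increases the cost. An algorithm is $r$-competitive if $\E[\ALG(\sigma)]\le r\cdot\OPT(\sigma)+c$ for every fixed query sequence $\sigma$, with $c$ independent of $\sigma$.

We write $\Rd(m,k,h,l)$ for the infimum of all $r$ such that every finite weighted page set admits a deterministic $r$-competitive algorithm. We define $\Rr(m,k,h,l)$ in the same way for randomized algorithms, and omit the arguments when they are clear.

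\begin{remark}
The weighted cost is described in \cite{QE} both as the $\ell_\infty$-norm of the difference vector and as the largest weight in the missed query. We follow the first description, because the second admits no ratio independent of the weights when $l\ge2$ and $h\ge3$. To see this, take $2mk$ pages of weight $1$ and one page $z$ of weight $W$. In each round, request all light pages singly, and then $\{z,p\}$ for a uniformly random light page $p$. Under the second description, any online algorithm pays at least $W/2$ per round in expectation. The offline algorithm keeps $z$ and $p$, and pays at most $2mk$ in each round after the first.
\end{remark}

\subsection{Size of the virtual cache}
\begin{definition}
Sets $C^1,\dots,C^m$ \emph{cover} a set $X$ if every subset of $X$ with at most $l$ elements lies in some $C^i$. For $k\ge1$, let $k^*=k^*(m,k,l)$ be the largest size of a set that can be covered by $m$ sets of size at most $k$. Put
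\[
\kappa=\kappa(m,l):=\sup_{k\ge1}\frac{k^*(m,k,l)}{k}.
\]
\end{definition}

These are the covering designs, or dense families, used in \cite{QE}. Lemma \ref{lem:cover} in Appendix I records that $\kappa\le m^{1/l}$ and that $k^*/k\to\kappa$. It also gives $k^*=k$ for $m\le l$, and $k^*=k+\lfloor k/l\rfloor$ for $m=l+1$. Applying the definition of $\kappa$ to the sets $C^i\cap X$ shows that
\begin{equation}\label{eq:fraction}
|X|\le\kappa\cdot\max_i|C^i\cap X|\qquad\text{whenever $C^1,\dots,C^m$ cover $X$.}
\end{equation}

\section{Competitive Ratio Analysis of Deterministic Single-Cache Algorithms}\label{sec:det}
In this section and the next, $m=1$. The following algorithm is Young's GreedyDual \cite{Y94}, applied to whole queries.

\begin{algorithm}[H]
\caption{Query-wise GreedyDual}\label{alg:det}
Each page $p$ has a credit $c_p\in[0,w_p]$, which is zero outside the cache $C$. On query $Q$:
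\begin{itemize}
\item Add $Q$ to $C$, and set $c_p=w_p$ for all $p\in Q$.
\item While $|C|>k$, lower the credits of all pages in $C\setminus Q$ at unit rate until one is zero, and evict such a page.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:single}
\leavevmode
\begin{itemize}
\item[i)] $\Rd(1,k,k,l)\ge 1+l(k-1)-\binom l2$.
\item[ii)] For $h\le k$, Algorithm \ref{alg:det} has competitive ratio at most $1+\frac{l(h-1)}{k-h+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
For i), take light pages $1,\dots,l$ of weight $1$ and $2k$ heavy pages of weight $W$. The adversary first requests a set $X$ of $k$ heavy pages singly. It then plays rounds of $l$ stages.

At the start of stage $j$ we have $|X|=k-j+1$, so some page of $X\cup\{1,\dots,j\}$ is always missing from the online cache. The adversary requests missing pages of this set singly until it has made $k-j$ heavy requests. It then deletes from $X$ a page that was not requested in the stage. After stage $l$, it requests in one query $l$ heavy pages that lie neither in $X$ nor in the online cache, and adds them to $X$.

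If some stage never ends, then eventually only light pages are requested, and the online cost is unbounded while the offline cost is bounded. Otherwise the online algorithm pays at least $W(1+\sum_{j=1}^l(k-j))$ per round. At the start of stage $j$, the offline algorithm evicts the page that will be deleted, which leaves room for $1,\dots,j$. It evicts the light pages at the last query of the round. It therefore pays at most $W+l$ per round. Letting $W\to\infty$ proves i).

For ii), let $\alpha=\frac{h-1}{k-h+1}$, let $O$ be the offline cache, and put
\[
\Phi=\alpha\sum_{p\notin O}c_p+\sum_{p\in O}\big((\alpha+1)w_p-c_p\big).
\]
This is nonnegative and initially zero. Suppose that $\OPT$ serves $Q$ by fetching $F\subseteq Q$ at cost $f$. We split the update into three parts.

First, $\OPT$ makes its evictions. The term of an evicted page goes from at least $\alpha w_p$ to $\alpha c_p$, so $\Phi$ does not increase.

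Second, $F$ enters $O$ and the credits of $Q$ are reset. The term of $p\in F$ grows by at most $\alpha w_p\le\alpha f$. The term of $p\in Q\setminus F$ does not grow, and it falls by $w_p$ if $p$ was missing from $C$. The online cost is at most $f$ plus the total weight of the missing pages of $Q\setminus F$. Hence the online cost plus the change in $\Phi$ is at most $(1+\alpha l)f$.

Third, credits are lowered. Now $Q\subseteq O$. Among the pages losing credit, at least $k+1-h$ lie outside $O$ and at most $h-1$ lie in $O$. So $\Phi$ changes at rate at most $(h-1)-\alpha(k+1-h)=0$. Summing over all queries gives $\ALG\le(1+\alpha l)\OPT$.
\end{proof}

\section{Randomized Weighted $(h,k)$-Paging with Bundles}\label{sec:rand}
For $\gamma>1$, define
\[
\varphi(\gamma):=\gamma\ln\frac{\gamma}{\gamma-1}-1.
\]
We first give a fractional algorithm that uses space $\gamma h$, and then round it.

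\subsection{A Fractional Algorithm}
Let $\lambda=\ln\frac{\gamma}{\gamma-1}$ and $x(z)=\max\{0,\gamma-(\gamma-1)e^z\}$ for $z\ge0$. This function decreases from $x(0)=1$ to $x(\lambda)=0$, and it is $\gamma$-Lipschitz.

We maintain a clock. The \emph{age} of page $p$ is the clock time since its last request, divided by $w_p$. Let $x_p$ be the value of $x$ at this age, with $x_p=0$ if $p$ has never been requested. On each query we reset the ages of its pages to zero, and then run the clock for as long as $\sum_px_p>\gamma h$. Let $x_p^t$ be the value of $x_p$ just before $Q_t$, and let $F_t$ be the set that $\OPT$ fetches at time $t$.

\begin{lemma}\label{lem:frac}
$\sum_t\sum_{p\in Q_t\setminus F_t}w_p(1-x_p^t)\le l\,\varphi(\gamma)\cdot\OPT(\sigma)$.
\end{lemma}

\begin{proof}
Each request of a page $p$ starts an interval $I$, which ends at the next request of $p$ or at the end of $\sigma$. Let $w_I=w_p$, and let $z_I$ be the age reached in $I$. Call $I$ \emph{kept} if it ends with a request at which $\OPT$ does not fetch $p$. In that case $\OPT$ holds $p$ throughout $I$, so at most $h$ kept intervals overlap at any clock time.

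Let $Z$ be the final clock value and $G(z)=\int_0^zx(s)\,ds$. The clock runs only while $\sum_p x_p\ge\gamma h$, so
\[
\gamma\sum_{I\text{ kept}}w_Iz_I\le\gamma hZ\le\sum_Iw_IG(z_I).
\]
For $z\le\lambda$ we have $\gamma z-G(z)=(\gamma-1)(e^z-1)=1-x(z)$. It follows that, for all $z\ge 0$, both $\gamma z-G(z)\ge1-x(z)$ and $G(z)\le G(\lambda)=\varphi(\gamma)$. Therefore
\[
\sum_{I\text{ kept}}w_I(1-x(z_I))\le\varphi(\gamma)\sum_{I\text{ not kept}}w_I.
\]
The left side is the sum in the lemma. A page has one interval per request, and one kept interval per request without a fetch. So the sum on the right equals $\sum_t\sum_{p\in F_t}w_p$, which is at most $l\cdot\OPT(\sigma)$.
\end{proof}

\subsection{Rounding with Vanishing Loss}
Fix $\eta\in(0,1)$ and put $\Gamma=(1+\eta)\gamma$. Assume that $k\ge(\Gamma+\eta)h+l$ and $\eta h\ge1$. We round the pages independently. The difficulty is that light pages may change very often between two requests of a heavy page, so that an overflow becomes likely at some moment. We therefore never give up a page because of an excess of lighter ones.

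\begin{algorithm}[H]
\caption{Randomized Threshold Algorithm}\label{alg:rand}
Draw independent uniform thresholds $\theta_p\in(0,1)$ once. On query $Q$:
\begin{itemize}
\item Update the fractional algorithm, and set $y_p=\min\{1,\lfloor(1+\eta)hx_p\rfloor/h\}$.
\item Call $p$ \emph{selected} if $\theta_p\le y_p$. Call $p$ \emph{crowded} if the number of selected pages of weight at least $w_p$ exceeds $\eta h+\sum_{p':\,w_{p'}\ge w_p}y_{p'}$.
\item Let $S$ consist of the pages with $y_p=1$ and the selected pages that are not crowded.
\item If $Q$ is a miss, fetch its missing pages, evicting pages outside $Q\cup S$ as needed.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{lem:round}
In Algorithm \ref{alg:rand} we always have $|Q\cup S|\le k$. Moreover, a page $p\in Q_t$ is missing when $Q_t$ arrives with probability at most $(1+O(1/h))(1-x_p^t)$. The implied constant depends only on $\gamma$ and $\eta$.
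\end{lemma}

\begin{proof}
After each query, $\sum_py_p\le\Gamma h$. If every selected page is crowded, then $|S|\le\Gamma h$. Otherwise let $p$ be a lightest selected page that is not crowded. All pages of $S$ are selected, so at most $\eta h+\sum_{w_{p'}\ge w_p}y_{p'}$ of them have weight at least $w_p$. Each lighter page $p'$ of $S$ has $y_{p'}=1$. In both cases $|S|\le(\Gamma+\eta)h\le k-l$.

For the second claim, write $x=x_p^t$ and let $y$ be the corresponding value of $y_p$. The claim is trivial if $x=0$. So let $s<t$ be the time of the previous request of $p$, and note that the clock has since advanced by less than $\lambda w_p$. The value $y_p$ is nonincreasing over the times $s,\dots,t-1$. If $y=1$, then $p$ stayed in $S$ and is not missing.

If $y<1$, then $(1+\eta)x<1$, so $1-x\ge\eta/2$. Page $p$ can be missing only if $\theta_p>y$, or if $p$ was crowded at one of the times $s,\dots,t-1$. The first event has probability at most $1-x+1/h$. The vector $(y_{p'})_{w_{p'}\ge w_p}$ does not depend on the thresholds, and by Lemma \ref{lem:states} in Appendix I it takes $O(h^3)$ values at these times. For each value, the Chernoff bound shows that $p$ is crowded with probability at most $\exp(-\eta^2h/(3\Gamma))$. The total probability is thus at most $1-x+O(1/h)$. Since $1-x\ge\eta/2$, the claim follows.
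\end{proof}

\begin{theorem}\label{thm:randupper}
Fix $l$, and let $h\to\infty$ with $k/h\to\rho\in(1,\infty)$. Then
\[
\limsup\Rr(1,k,h,l)\le1+l\,\varphi(\rho).
\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(1,\rho)$, and then $\eta$ with $\Gamma+\eta<\rho$. Algorithm \ref{alg:rand} applies for all large $h$. At time $t$, its cost is at most that of $\OPT$ plus the total weight of its missing pages in $Q_t\setminus F_t$. By Lemmas \ref{lem:frac} and \ref{lem:round}, its ratio is at most $1+(1+O(1/h))\,l\,\varphi(\gamma)$. Let $h\to\infty$ and then $\gamma\to\rho$.
\end{proof}

\section{Weighted Distributed File-Bundle Caching}\label{sec:dist}
We now allow $m$ caches. Our main results are the following two theorems.

\begin{theorem}\label{thm:main}
Fix $m,l\ge1$, and let $h,k\to\infty$ with $k^*(m,k,l)/h\to\rho\in(1,\infty)$. Then
\[
\Rd(m,k,h,l)\to1+\frac{l}{\rho-1},\qquad
\Rr(m,k,h,l)\to1+l\Big(\rho\ln\frac{\rho}{\rho-1}-1\Big).
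\]
\end{theorem}

\begin{theorem}\label{thm:lplus}
Let $l\ge2$, $m=l+1$ and $h=k$. Then $\Rd<l^2+1$ for all $k\ge l$, and $\Rd\ge l^2$ for all $k\ge3l^6$. As $k\to\infty$,
\[
\Rd\to l^2+1,\qquad \Rr\to(l+1)\ln(l+1)-l+1.
\]
\end{theorem}

The upper bounds come from the reduction of \cite[Section 5]{QE}, which preserves weighted costs.

\begin{lemma}\label{lem:virtual}
Any algorithm for one cache of size $k^*$ can be simulated by $m$ caches of size $k$, with the same misses and the same cost.
\end{lemma}

\begin{proof}
Cover the $k^*$ slots of the virtual cache by $m$ sets of at most $k$ slots. Let a page stay in one slot from its fetch to its eviction, and let cache $i$ hold the pages in the $i$-th set of slots. A query lies in the virtual cache exactly when it lies in some real cache. A page is fetched by the virtual cache exactly when it is fetched by some real cache.
\end{proof}

Both lower bounds divide the pages into \emph{levels} $1,\dots,L$. The pages of level $j$ have weight $B^j$, for an integer $B\ge2$. There are two kinds of queries. A \emph{batch} consists of $l$ pages of one level, and supplies the offline algorithm with $l$ pages for the price of one. The other queries have at most one page in each level. For those, a geometric sum gives
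\begin{equation}\label{eq:geom}
\text{total weight of the distinct pages fetched}\ \le\ \frac{B}{B-1}\cdot\text{cost of the update}.
\end{equation}

\subsection{A Lower Bound for Deterministic Algorithms}
Any set of more than $k^*$ pages contains a query that is a miss. The adversary cannot afford to choose such a query afresh each time. The algorithm might fetch only its lightest page, while the offline algorithm would have to hold all the heavy ones. Our adversary therefore stays with each chosen page until the algorithm pays for it. Within a level, the phases are modeled on those of Sleator and Tarjan \cite{ST}.

\begin{lemma}\label{lem:detlower}
Let $a,b$ be positive integers and $L=\lfloor(h-l)/a\rfloor$. Put $P=l+1$ if $m=l+1$, and $P=2^m$ otherwise. If $(L-P)(a+bl)>k^*$, then $\Rd(m,k,h,l)\ge1+a/b$.
\end{lemma}

\begin{proof}
Each level has $mk+a+bl$ pages, of which $a+bl$ form its current \emph{working set}. The adversary begins by requesting each page of each working set singly.

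It then maintains a set of \emph{pins}. These are pages of the working sets, at most one per level. A level without a pin is \emph{free}. A pin is released when some cache fetches it, and at no other time. So a cache that lacks a page when it is pinned keeps lacking it until its release. Each level goes through its own phases, and the adversary repeats two steps.
\begin{enumerate}
\item Add pins, by the rule below, so that some query made of pins is a miss. Issue that query, and release the pins that are fetched.
\item End the phase of each level that has now had $a$ releases in its current phase. Such a level is free. Choose a set $Y$ of $a$ pages of its working set that includes every page pinned during the phase. Issue $b$ disjoint batches from this level, each made of pages that are outside $Y$ and currently in no online cache. The new working set is $Y$ together with these batches.
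\end{enumerate}

\emph{The pinning rule for $m\ne l+1$.} The \emph{type} of a page is the set of caches that currently lack it. A pin is labeled by its type at the moment of pinning. As long as the working set of a free level has a page whose type is not the label of a current pin, pin such a page. Labels are distinct, so there are never more than $2^m$ pins.

When this process stops, the working sets of the free levels have at least $(L-P)(a+bl)>k^*$ pages in all. Some query $Q$ among these pages is therefore a miss. Replace each page of $Q$ by the pin whose label is its type. Each cache lacks a page of $Q$, and so it lacks the corresponding pin. The resulting query is a miss made of at most $l$ pins.

\emph{The pinning rule for $m=l+1$.} Use labels $0,1,\dots,m$, with at most one pin per label. Pin $i\ge1$ must be absent from cache $i$, and pin $0$ must be absent from at least two caches. While a label is vacant, at most $l+1$ levels have pins. So the working sets of the free levels contain $N>k+\lfloor k/l\rfloor$ pages. Since $N>k$, each cache lacks one of them. Since $lN>(l+1)k$, one of them lies in fewer than $l$ caches. Thus every vacancy can be filled. Now take pin $0$, together with pin $i$ for each of the at most $l-1$ caches $i$ that contain pin $0$. This query is a miss.

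\emph{Costs.} Step (1) always releases a pin, so the number of completed phases grows without bound. Stop after any repetition. Let $\nu_j$ be the number of completed phases of level $j$, and put $V=\sum_j\nu_jB^j$. By \eqref{eq:geom}, the algorithm pays at least $(1-1/B)aV$ for the queries of step (1). It pays $bV$ for the batches.

During a phase, the offline algorithm holds the set $Y$ that will be chosen at the end of that phase. For an unfinished phase, it holds the at most $a$ pages pinned in it. The set needed for the next phase lies in $Y$ together with the new batches, so it can be collected as the batches arrive. This takes at most $La+l\le h$ slots, and all queries of step (1) are hits. Hence $\OPT\le bV+c$, where $c$ covers the initial requests. Let $V\to\infty$ and then $B\to\infty$.
\end{proof}

\subsection{A Lower Bound for Randomized Algorithms}
An oblivious adversary cannot see which queries are misses. Instead it keeps one random \emph{active} page in each level and requests all $l$-subsets of the active pages. By \eqref{eq:fraction}, some cache must then hold a $1/\kappa$ fraction of the active pages that the algorithm has not paid for. When there are many levels, no cache can guess much more than its fair share of them.

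\begin{lemma}\label{lem:randlower}
Under the assumptions of Theorem \ref{thm:main}, $\liminf\Rr(m,k,h,l)\ge1+l\,\varphi(\rho)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and an integer $L\ge l$. Take $h$ large, and put
\begin{equation}\label{eq:params}
\begin{gathered}
\lambda=\ln\frac{\rho}{\rho-1},\qquad \mu=1-(1+\lambda)e^{-\lambda},\\
n=\Big\lfloor\frac{h}{L(\mu+2\varepsilon)}\Big\rfloor,\qquad D=\lceil\lambda n\rceil,\qquad q=\Big(1-\frac1n\Big)^D.
\end{gathered}
\end{equation}
Let $H$ be a multiple of $B^L$. In this proof, $O(1)$ denotes a quantity bounded independently of $H$ and of the algorithm.

\emph{The random sequence.} Each level has $lH$ pages, listed in a fixed order and grouped into consecutive batches of $l$. Time consists of \emph{ticks} $1,\dots,H$. Level $j$ divides the ticks into \emph{steps} of $B^j$ consecutive ticks, and has one active page per step. At the start of a step, the level draws a position in $\{1,\dots,n\}$, uniformly and independently.
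\begin{itemize}
\item If the level drew the same position in one of its previous $D$ steps, the step is \emph{old}. Its active page is that of the latest such step.
\item Otherwise the step is \emph{new}. Its active page is the first page in the list that has not yet been active. If this page is the first of its batch, the batch is issued as a query.
\end{itemize}
Thus a page is only ever active through one position. Also, at most $l$ distinct pages of a level will be requested during one of its steps. In each tick, after any batches, the adversary makes $L$ identical \emph{passes}. A pass requests every $l$-subset of the $L$ active pages.

Each step after the first $D$ of its level is new with probability $q$. So the sum of $B^j$ over all batches issued, where $j$ is the level of the batch, has expectation $LHq/l+O(1)$. Lemma \ref{lem:offline} in Appendix I shows that the offline algorithm pays little more:
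\begin{equation}\label{eq:opt}
\E[\OPT]\le LH\Big(\frac ql+\delta\Big)+O(1),\qquad\delta:=D\exp\Big(-\frac{\varepsilon^2n^2}{4D}\Big).
\end{equation}

Now fix a deterministic online algorithm with arbitrary initial cache contents. It misses all but at most $mk$ batches, so it pays at least $LHq/l-O(1)$ for them in expectation. Let $A$ be its cost on the passes. We bound $\E[A]$ in three parts.

\emph{(a) Unpaid pages must be concentrated in one cache.} Call a step \emph{paid} if some cache fetches its active page at a pass query during that step. Call a tick \emph{quiet} if nothing is fetched during one of its passes. We count pairs $(j,\tau)$ of a level and a tick.

By \eqref{eq:geom}, at most $\frac{B}{B-1}A$ pairs belong to paid steps. A tick that is not quiet costs at least $LB$, so at most $A/B$ pairs belong to such ticks.

Let $I_{ij}(\tau)=1$ if the step of level $j$ containing $\tau$ is old and its active page was in cache $i$ when the step began. Otherwise let $I_{ij}(\tau)=0$. Consider a quiet tick $\tau$, and let $U$ be the set of its active pages whose steps are old and unpaid. The caches can only shrink during a pass without fetches, so at the start of that pass they cover $U$. No page of $U$ is fetched during its step, because an old step has no batch of its own level. Hence $|C^i\cap U|\le\sum_jI_{ij}(\tau)$, and \eqref{eq:fraction} gives $|U|\le\kappa\max_i\sum_jI_{ij}(\tau)$.

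The expected number of pairs in old steps is $LH(1-q)-O(1)$. With $\beta=\frac B{B-1}+\frac1B$, we obtain
\begin{equation}\label{eq:count}
LH(1-q)-O(1)\le\beta\,\E[A]+\kappa\sum_{\tau=1}^H\E\Big[\max_i\sum_jI_{ij}(\tau)\Big].
\end{equation}

\emph{(b) No cache guesses well.} Let $c^-_{ij}(\tau)$ and $c^+_{ij}(\tau)$ be the numbers of level-$j$ pages in cache $i$ at the start and at the end of the level-$j$ step containing $\tau$. Here the start of a step precedes all queries of its first tick.

Fix $\tau$, and reveal all draws in chronological order, breaking ties by level. The variable $I_{ij}(\tau)$ is determined once the draw of its step is revealed. Let $\pi_{ij}$ be its conditional mean just before that draw. Distinct positions yield distinct old pages, so $\pi_{ij}\le c^-_{ij}(\tau)/n$.

The sum $M_i=\sum_j(I_{ij}(\tau)-\pi_{ij})$ consists of $L$ martingale differences, each bounded by $1$ in absolute value. Hence $\E[M_i^2]\le L$, and $\E[\max_iM_i]\le(\sum_i\E[M_i^2])^{1/2}\le\sqrt{mL}$. Therefore
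\begin{equation}\label{eq:guess}
\E\Big[\max_i\sum_jI_{ij}(\tau)\Big]\le\sqrt{mL}+\frac1n\,\E\Big[\max_i\sum_jc^-_{ij}(\tau)\Big].
\end{equation}

\emph{(c) Space moves slowly between levels.} The counts $c^-_{ij}(\tau)$ are taken at different moments, so their sum over $j$ may exceed $k$. We show that the excess is small on average.

Over any part of a level-$j$ step, the number of level-$j$ pages in a cache grows by at most $l$. So
\[
d_{ij}(\tau):=l+c^-_{ij}(\tau)-c^+_{ij}(\tau)\ge0.
\]
For the same reason, at the end of tick $\tau$ cache $i$ holds at least $c^+_{ij}(\tau)-l=c^-_{ij}(\tau)-d_{ij}(\tau)$ pages of level $j$. Summing over $j$ gives
\[
\max_i\sum_jc^-_{ij}(\tau)\le k+\sum_{i,j}d_{ij}(\tau).
\]
The differences $c^-_{ij}-c^+_{ij}$ telescope over the steps of level $j$, so $\sum_\tau d_{ij}(\tau)\le lH+kB^j$. Thus
\begin{equation}\label{eq:space}
\sum_{\tau=1}^H\max_i\sum_jc^-_{ij}(\tau)\le H(k+mLl)+O(1).
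\end{equation}

\emph{Conclusion.} Combining \eqref{eq:count}--\eqref{eq:space} gives $\beta\,\E[A]\ge LH\Delta-O(1)$, where
\[
\Delta:=1-q-\kappa\Big(\frac{k}{Ln}+\frac{ml}{n}+\sqrt{\frac mL}\Big).
\]

Now take a randomized $r$-competitive algorithm, and present many independent copies of the random sequence on the same pages. Given its random bits and the earlier copies, it acts on each copy as a deterministic algorithm with some initial contents. Averaging over the copies removes its additive constant, and \eqref{eq:opt} yields
\[
LH\Big(\frac ql+\frac\Delta\beta\Big)-O(1)\le r\Big(LH\Big(\frac ql+\delta\Big)+O(1)\Big).
\]
This holds for every $r>\Rr$ and all $B$ and $H$. Letting $H\to\infty$ and then $B\to\infty$, we get
\[
\Rr(m,k,h,l)\ge\frac{q+l\Delta}{q+l\delta}.
\]
As $h\to\infty$, we have $q\to e^{-\lambda}$ and $\delta\to0$. Since $k^*/k\to\kappa$, we also have $\kappa k/(Ln)\to\rho(\mu+2\varepsilon)$. Finally, letting $L\to\infty$ and $\varepsilon\to0$,
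\begin{align*}
\liminf\Rr&\ge1+le^\lambda(1-e^{-\lambda}-\rho\mu)\\
&=1+l\big(\rho\lambda-(\rho-1)(e^\lambda-1)\big)=1+l(\rho\lambda-1).
\end{align*}
The last expression is $1+l\,\varphi(\rho)$.
\end{proof}

\subsection{Tight Ratios and the Number of Caches}

{\bf \emph{Proof of Theorem \ref{thm:main}}:} For the upper bounds, apply Theorems \ref{thm:single} ii) and \ref{thm:randupper} to a cache of size $k^*$, and use Lemma \ref{lem:virtual}. The randomized lower bound is Lemma \ref{lem:randlower}.

For the deterministic lower bound, fix positive integers $a,b$ with $a/b<l/(\rho-1)$. In Lemma \ref{lem:detlower} we then have $(L-P)(a+bl)/h\to1+bl/a>\rho$. So $\Rd\ge1+a/b$ for all large $h$. Now let $a/b$ approach $l/(\rho-1)$. \hfill$\blacksquare$

\smallskip
{\bf \emph{Proof of Theorem \ref{thm:lplus}}:} Here $k^*=k+\lfloor k/l\rfloor$, so the two limits are the case $\rho=1+1/l$ of Theorem \ref{thm:main}. Theorem \ref{thm:single} ii) and Lemma \ref{lem:virtual} give
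\[
\Rd\le1+\frac{l(k-1)}{\lfloor k/l\rfloor+1}<l^2+1.
\]
For the finite lower bound, use Lemma \ref{lem:detlower} with $a=l^2-1$ and $b=1$. Since $l\le a$, we have $L>k/a-2$. Hence
\[
(L-l-1)(a+l)>\Big(\frac ka-l-3\Big)(a+l)=k+\frac kl+\frac{k}{al}-(l+3)(a+l).
\]
The right side is at least $k^*$ once $k\ge al(l+3)(a+l)$. This threshold is $150$ for $l=2$, and it is at most $l^6(1+3/l)(1+1/l)$ for $l\ge3$. In both cases it is at most $3l^6$. \hfill$\blacksquare$

\smallskip
The next corollary shows that, with weights, the need for very many caches observed in \cite{QE} applies to all algorithms.

\begin{corollary}
Let $h=k\to\infty$, with $m$ and $l$ fixed. If $m\le l$, both ratios tend to infinity. If $m\ge l+1$, then
\[
\lim\Rd\ge1+\frac{l}{m^{1/l}-1},\qquad\lim\Rr\ge l\ln\frac{l}{\ln m}-l.
\]
In particular, $\lim\Rr\le cl$ requires $m\ge\exp(l/e^{c+1})$.
\end{corollary}

\begin{proof}
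Decreasing $h$ cannot increase the ratios. If $m\le l$, apply Theorem \ref{thm:main} with $h=\lfloor k/\rho\rfloor$ and let $\rho\to1$. If $m\ge l+1$, apply it with $\rho=\kappa$, where $1+1/l\le\kappa\le m^{1/l}$. The first bound is immediate. For the second, $1-1/\kappa\le\ln\kappa\le(\ln m)/l$, so $\varphi(\kappa)\ge\ln\frac{\kappa}{\kappa-1}-1\ge\ln\frac{l}{\ln m}-1$.
\end{proof}

\begin{remark}
With $m$ polynomial in $l$, the limiting ratios for $h=k$ thus remain $\Omega(l^2/\log l)$ for deterministic algorithms and at least $(1-o(1))\,l\ln l$ for randomized ones. Exponentially many caches do suffice for a ratio linear in $l$. The $l$-subsets of a $2l$-element set show that $m=\binom{2l}{l}$ gives $\kappa\ge2$, and hence $\lim\Rd\le l+1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the deterministic and randomized competitive ratios of weighted distributed file-bundle caching for fixed $m$ and $l$, in the limit of large caches with $k^*/h\to\rho\in(1,\infty)$. In this regime, $m$ caches are worth exactly as much as the largest virtual cache they can support. The reduction of \cite{QE} therefore loses nothing, and an improvement on it must use some restriction on the weights or a different cost model.

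Our distributed lower bounds need many geometrically separated weights, and they use the fact that fetches into every cache are charged. They do not settle the unit-weight question in \cite{QE}. It would be interesting to know how the ratios depend on the number of distinct weights. For $m\ne l+1$, our deterministic distributed bound requires $h$ to be exponential in $m$, and we do not know whether this is necessary. An additive gap of $\binom l2$ also remains for a single cache with $h=k$.

\section{Appendix I: Auxiliary Lemmas}
The first lemma collects standard facts about covering designs.

\begin{lemma}\label{lem:cover}
We have $1\le\kappa\le m^{1/l}$, and $k^*/k\to\kappa$ as $k\to\infty$. Moreover, $k^*=k$ if $m\le l$, and $k^*=k+\lfloor k/l\rfloor$ if $m=l+1$.
\end{lemma}

\begin{proof}
Clearly $k^*\ge k$. Counting ordered $l$-tuples gives $(k^*)^l\le mk^l$. Replacing every element by the same number of copies preserves covering. So $k^*(m,k,l)\ge\lfloor k/k_0\rfloor\,k^*(m,k_0,l)$ for every $k_0$, which gives the limit.

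Suppose that $|X|>k$, so that the sets $X\setminus C^i$ are nonempty. Then $X$ is covered exactly when no set of at most $l$ elements meets all of them. This is impossible for $m\le l$. For $m=l+1$, it holds exactly when the sets $X\setminus C^i$ are pairwise disjoint. That can be arranged exactly when $(l+1)(|X|-k)\le|X|$, that is, when $|X|\le k+k/l$.
\end{proof}

\begin{lemma}\label{lem:states}
In Algorithm \ref{alg:rand}, consider the states after a run of consecutive queries during which the clock advances by at most $\lambda w$. The vector $(y_p)_{w_p\ge w}$ takes at most $(1+\lambda\Gamma h)(1+4\Gamma h^2)$ values in these states.
\end{lemma}

\begin{proof}
Split the states into at most $1+\lambda\Gamma h$ consecutive groups, so that the clock values within a group differ by at most $w/(\Gamma h)$. Consider the period from the first to the last state of a group, and a page $p$ with $w_p\ge w$.

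Since $x$ is $\gamma$-Lipschitz, aging lowers $(1+\eta)hx_p$ by at most $1$ in this period. So $y_p$ changes at most once before $p$ is first requested in the period. After such a request, $(1+\eta)hx_p\ge(1+\eta)h-1\ge h$, so $y_p=1$ for the rest of the period.

Thus $y_p$ changes at most twice. If it changes at all, it is positive in the first or the last state of the group. Each state has at most $\Gamma h^2$ positive coordinates, because they are multiples of $1/h$ with sum at most $\Gamma h$. A group therefore contains at most $1+4\Gamma h^2$ different vectors.
\end{proof}

\begin{lemma}\label{lem:offline}
With the parameters in \eqref{eq:params}, inequality \eqref{eq:opt} holds for all $h$ above a bound that depends only on $\rho$, $\varepsilon$, $L$ and $l$.
\end{lemma}

\begin{proof}
Fix a level. Call a page \emph{pending} after step $t$ if it has been active and will be active again. Let $X_t$ be the number of such pages. Equivalently, $X_t$ counts the positions that are drawn at two steps $s\le t<s'$ with $s'-s\le D$.

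A given position has consecutive draws at $s$ and $s+d$ with probability $n^{-2}(1-1/n)^{d-1}$. At most $d$ choices of $s$ satisfy $s\le t<s+d$. Hence
\[
\frac{\E[X_t]}{n}\le\frac1{n^2}\sum_{d=1}^Dd\Big(1-\frac1n\Big)^{d-1}\longrightarrow\int_0^\lambda ze^{-z}\,dz=\mu.
\]
So $\E[X_t]\le(\mu+\varepsilon/2)n$ for large $n$.

The variable $X_t$ depends on at most $2D$ draws. Changing one draw can remove one position from the count and add another, so it changes $X_t$ by at most $1$. McDiarmid's inequality \cite{McD} states that a function of $N$ independent variables with this property exceeds its mean by $u$ with probability at most $e^{-2u^2/N}$. Call $X_t>(\mu+\varepsilon)n$ an \emph{overflow}. Its probability is then at most $\exp(-\varepsilon^2n^2/(4D))=\delta/D$.

The offline algorithm treats each level as follows. It fetches missing pages when they are requested, and evicts pages of the level only at the ends of its steps. At the end of a step it keeps the latest batch. Unless there is an overflow, it also keeps the pending pages that it holds. It evicts the other pages of the level.

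A level then occupies at most $(\mu+\varepsilon)n+2l$ slots. Once $\varepsilon n\ge2l$, all levels together fit in $L(\mu+2\varepsilon)n\le h$ slots.

The batches cost at most $LHq/l+O(1)$ in expectation. The active page of a new step belongs to the latest batch, so it is present. The active page of an old step is present unless one of the previous $D$ steps ended in an overflow, which has probability at most $\delta$. In that case it is fetched once, adding at most $B^j$ to the cost for level $j$. Level $j$ has $H/B^j$ steps, so these fetches add at most $LH\delta$ in expectation over all levels.
\end{proof}

\end{document}
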